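\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\aregret}{\mathrm{AdRegret}}

\title{A Short Proof of Adaptive Regret\\ for Control of Time-Varying Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online control of linear systems whose dynamics change with time. The meta-controller MARC of Gradu, Hazan and Minasyan turns a base controller with regret $R$ and action shift $S$ into one with regret $\tilde O(R+S\sqrt{\opt})$ on every time interval. Their proof develops adaptive regret for online convex optimization with memory and then transfers it to control.

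We give a direct proof consisting of one lemma and one telescoping sum. We also determine in which sense the theorem is true. MARC satisfies the bound in expectation on each interval against an oblivious adversary. The controller that plays MARC's mean action satisfies it deterministically, on all intervals at once, against an adaptive adversary. Counterexamples show that the stronger guarantees fail for the sampled action.
\end{abstract}

\section{Introduction}

When the dynamics of a system drift, a policy that works well now may work badly later. Competing with the best single policy over a long horizon then says little. A more informative goal is to compete, on each stretch of time, with the policy that is best for that stretch. This paper gives a short proof that a controller with an ordinary regret bound can be upgraded to meet this goal.

\subsection{Adaptive regret for online control}

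In round $t$ a controller sees the state $x_t$, picks an action $u_t$ and pays $c_t(x_t,u_t)$. The state then moves to
\begin{equation}\label{eq:system}
x_{t+1}=A_tx_t+B_tu_t+w_t .
\end{equation}
An adversary supplies the data $(A_t,B_t,w_t,c_t)$. For a policy $\pi$ in a class $\Pi$, let $(x_t^\pi,u_t^\pi)$ be its trajectory on the same data. For an interval $I\subseteq[T]$ define
\[
\opt_I=\min_{\pi\in\Pi}\sum_{t\in I}c_t(x^\pi_t,u^\pi_t),
\qquad
\aregret_T=\max_{I}\Big[\sum_{t\in I}c_t(x_t,u_t)-\opt_I\Big],
\]
and write $\opt=\opt_{[T]}$. The expression in brackets is the \emph{regret on $I$}.

\citet{ghm} brought this metric to control. Their algorithm MARC starts a new copy of a base controller in every round and follows one randomly chosen copy at a time. Their main result is the following.\footnote{It is Theorem 3.1 of their paper, restated formally as Theorem B.1. We use the numbering of the arXiv version.}

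\begin{theorem}[Informal Theorem]
If the base controller has bounded memory, regret $R$ and action shift $S$, then MARC has regret $\tilde O(R+S\sqrt{\opt})$ on every interval.
\end{theorem}

\subsection{Contributions}

\paragraph{A direct proof.}
MARC abandons a copy with probability roughly $\eta$ times that copy's loss, where $\eta$ is the learning rate. Its expected loss and its rate of switching are therefore governed by one number, the fraction of total weight lost in the round. Each uninterrupted run with one copy adds a fixed overhead to the control cost. So the control cost on an interval is bounded by a multiple of the drop in the logarithm of the total weight, and this telescopes.

The original argument has five lemmas (A.1--A.5), a theorem on online convex optimization (OCO) with memory (A.1), and a reduction from control to that theorem. Ours shortens it in three ways.
\begin{itemize}
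\item There is no separate regret analysis of the experts algorithm and no separate count of switches (their Lemmas A.2 and A.3). One sum pays for both, with no second-order expansion and no restriction on $\eta$.
\item We never bound the movement of the meta-controller (their Lemma A.4), and we do not pass to OCO with memory and back. Lemma~\ref{lem:run}, which concerns a single copy, replaces that layer.
\item The law of the sampled copy (their Lemma A.1) is correct by construction.
\end{itemize}

\paragraph{The precise form of the theorem.}
The formal statement in \citet{ghm} bounds the expected regret on each fixed interval. The statement in their main text bounds $\E[\aregret_T]$, with the maximum inside the expectation, and their model allows an adaptive adversary. We prove the bound on each fixed interval for MARC against an oblivious adversary (Theorem~\ref{thm:main}). Each of the two stronger readings is \emph{false} for MARC (Proposition~\ref{prop:counter}). Both become true, with the same weights, parameters and bound, if one plays the mean of MARC's action (Theorem~\ref{thm:mean}). This takes one application of Jensen's inequality.

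\paragraph{Paper Organization.}
Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:control} contains the algorithm, the two theorems and their complete proofs. Section~\ref{sec:additional} observes that a different choice of losses removes the factor $S$. The appendix, on which these proofs do not depend, treats an alternative sampling rule and gives the counterexamples.

\subsection{Related work}

The tools we use are classical. The closest work is \citet{ghm} itself. The algorithm is theirs, and so is the idea of cutting an interval into runs, which appears in their treatment of the stability gap (Lemma A.6).

\paragraph{Experts, intervals and switching costs.}
MARC combines the restarts of \citet{hs}, the Fixed Share weights of \citet{hw} and the Shrinking Dartboard sampler of \citet{gvw}. For the interval regret of Fixed Share see \citet{cgls} and \citet{akcv}. Charging loss to the decay of the total weight goes back to \citet{lw}, and \citet{gvw} charge switches to it. The observation that the movement of multiplicative weights is controlled by their loss is due to \citet{bb}. \citet{dm} analyze Fixed Share with switching costs on intervals, with a bound in terms of length rather than loss. They also obtain strongly adaptive guarantees by more elaborate algorithms, as do \citet{zcp} and \citet{jeqz}. \citet{at} discuss the tails of lazy samplers and the power of adaptive adversaries against them. Our counterexamples are in the same spirit.

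\paragraph{Reductions for online control.}
The route through OCO with memory is due to \citet{ahm} and \citet{abhks}. The Lipschitz estimate in Lemma~\ref{lem:run} is the standard one from that line of work. \citet{xu} and \citet{nii} reduce control directly to learning with switching costs, using the simulated costs of candidate controllers, and bound regret over the whole horizon. The former averages trajectories and the latter sample lazily. Finally, \citet{lz} refute the lower bound for strongly convex losses claimed in \citet{ghm}. That claim plays no role here.

\section{Problem Setting and Preliminaries}\label{sec:setting}

\paragraph{Notation.}
We write $[T]=\{1,\dots,T\}$ and $u_{a:b}=(u_a,\dots,u_b)$, and assume $T\ge2$. Logarithms are natural. As in \citet{ghm}, a tilde on $O$, $\Omega$ or $\Theta$ hides factors polynomial in $\log T$ and in the constants $H,L$ below.

\paragraph{Copies of a controller.}
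The data of round $t$ are revealed after $u_t$ is played. The adversary is \emph{oblivious} if all data are fixed in advance, and \emph{adaptive} if they may depend on past actions. Given a controller $\C$ and $i\in[T]$, the copy $\C_i$ plays $0$ before round $i$ and runs $\C$ from round $i$ on. It acts in its own simulation of \eqref{eq:system} from the common initial state, so its trajectory $(x^i_t,u^i_t)$ is a function of the data alone.\footnote{If $\C$ is randomized, condition on the coins of the copies. The bound \eqref{eq:main} is affine in $R$, so it can then be averaged over these coins.}

The actions of all copies in round $t$ lie in a set $\U_t$. A sequence $u_{1:T}$ is \emph{admissible} if $u_t\in\U_t$ for all $t$. In particular, switching among copies produces an admissible sequence.

\paragraph{Proxy costs.}
Fix a memory length $H\ge 1$. For $t>H$, the \emph{proxy cost} $f_t(u_{t-H:t})$ is the cost that round $t$ would have if the state were reset to $0$ in round $t-H$ and $u_{t-H},\dots,u_t$ were then played. The \emph{surrogate loss} of copy $i$ is
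\[
\ell_t^i=f_t(u_t^i,\dots,u_t^i).
\]
For $t\le H$ any convention with values in $[0,1]$ will do. We use the following hypotheses of \citet{ghm}.

\begin{assumption}
Each $c_t$ is convex. The costs along admissible sequences and the surrogate losses lie in $[0,1]$.
\end{assumption}

\begin{definition}\label{def:base}
We call $\C$ a base controller with regret $R\ge0$ and action shift $S$ if:
\begin{enumerate}
\item[(i)] $|c_t(x_t,u_t)-f_t(u_{t-H:t})|\le 1/T$ for all $t>H$, along every admissible sequence;
\item[(ii)] $f_t$ is $L$-Lipschitz in each of its $H+1$ arguments;
\item[(iii)] $\sum_{t=i}^{T-1}\|u^i_{t+1}-u^i_t\|\le S$ for every $i$;
\item[(iv)] $\sum_{t\in I}c_t(x_t^r,u_t^r)\le\opt_I+R$ for every interval $I=[r,s]$.
\end{enumerate}
\end{definition}

Items (i) and (ii) are their definition of a base controller with $\varepsilon=1/T$. The numbers $S$ and $R$ are their $\mathcal S_T(\C)$ and $\mathrm{Regret}_T(\C)$. Stability of the system and boundedness of the disturbances matter only for verifying this definition.

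\section{Online Control of Time-Varying Dynamics}\label{sec:control}

Algorithm~\ref{alg:marc} is MARC. It keeps a weight $v_t^i$ for each copy, and we write $V_t=\sum_iv_t^i$ and $p_t^i=v_t^i/V_t$.

\begin{algorithm}[ht]
\caption{MARC \citep{ghm}}\label{alg:marc}
\begin{algorithmic}[1]
\STATE \textbf{Input:} copies $\C_1,\dots,\C_T$, learning rate $\eta>0$, sharing rate $\sigma=1/T$
\STATE \textbf{Setup:} set $v_1^i=1$ for all $i$ and draw $i_1\sim p_1$
\FOR{$t=1,\dots,T$}
\STATE play $u_t=u_t^{i_t}$, observe the data of round $t$, and advance every copy
\STATE set $v_{t+1}^i=(1-\sigma)\,v_t^ie^{-\eta\ell_t^i}+\frac{\sigma}{T}\sum_jv_t^je^{-\eta\ell_t^j}$ and $\kappa_t^i=\min\{1,\,v_{t+1}^i/v_t^i\}$ for all $i$
\STATE with probability $\kappa_t^{i_t}$ keep $i_{t+1}=i_t$; otherwise draw $i_{t+1}=j$ with probability proportional to $p_{t+1}^j-\kappa_t^jp_t^j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

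\paragraph{The sampling rule.}
Sharing preserves total weight, so $V_{t+1}=\sum_jv_t^je^{-\eta\ell_t^j}\le V_t$. Hence $\kappa_t^jp_t^j\le v_{t+1}^j/V_t\le p_{t+1}^j$. If $i_t\sim p_t$, line~6 keeps mass $\kappa_t^jp_t^j$ at $j$, and the redraw supplies exactly what is missing from $p_{t+1}^j$. This is the usual coupling construction. Against an oblivious adversary it gives $i_t\sim p_t$ for all $t$.

The rule printed in \citet{ghm} keeps copy $i$ with probability $v_{t+1}^i/v_t^i$ and otherwise draws from $p_{t+1}$. Sharing can push this ratio above $1$, so the printed rule needs to be completed. Whenever no ratio exceeds $1$, line~6 \emph{is} the printed rule, because then $p_{t+1}^j-\kappa_t^jp_t^j=(1-V_{t+1}/V_t)\,p_{t+1}^j$. The other natural completion, which caps the ratio and still draws from $p_{t+1}$, is covered in Appendix~\ref{app:cap}.

\begin{theorem}\label{thm:main}
Let $\C$ be a base controller and let $\eta>0$. Put
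\[
K=H^2LS+2H+1,\qquad \gamma=1+(K+1)\eta,\qquad \Lambda=\log(4T^2).
\]
Against an oblivious adversary, MARC satisfies on every interval $I$
\begin{equation}\label{eq:main}
\E\sum_{t\in I}c_t(x_t,u_t)\le\gamma\Big(\opt_I+R+3K+\frac{\Lambda}{\eta}\Big).
\end{equation}
In particular, for $S,\opt\ge1$ and $\eta=\tilde\Theta\big(1/(S\sqrt{\opt})\big)$, the expected regret on every interval is $\tilde O(R+S\sqrt{\opt})$.
\end{theorem}

\begin{theorem}\label{thm:mean}
Let averaged MARC be the controller that maintains the same weights and plays $\bar u_t=\sum_ip_t^iu_t^i$. Against any adversary, adaptive or not, it satisfies \eqref{eq:main} without the expectation, on all intervals simultaneously. With the tuning above,
\[
\aregret_T\le\tilde O\big(R+S\sqrt{\opt}\big).
\]
\end{theorem}

\begin{remark}
As in the original theorem, the tuning uses $S$ and $\opt$. Any upper bounds on them that are at least $1$ may be used instead. The choice $\eta=1/((K+1)\log T)$ in \eqref{eq:main} gives the other bound in their Theorem B.1, namely $(1+1/\log T)\,\opt_I+O(R+K\log^2T)$. The averaged action lies in $\U_t$ whenever that set is convex.
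\end{remark}

\subsection{The cost of a run}

\begin{lemma}\label{lem:run}
Let $u_{1:T}$ be admissible, with states $x_{1:T}$. If $u_t=u_t^i$ throughout an interval $J$, then
\[
\sum_{t\in J}\big|c_t(x_t,u_t)-\ell_t^i\big|\le K .
\]
\end{lemma}

\begin{proof}
The first $H$ rounds of $J$ and the rounds $i,\dots,i+H-1$ contribute at most $2H$ in total. For any other $t\in J$, the window $[t-H,t]$ lies in $J$, so (i) and (ii) give
\[
\big|c_t(x_t,u_t)-\ell_t^i\big|
\le\frac1T+\big|f_t(u^i_{t-H:t})-\ell_t^i\big|
\le\frac1T+HL\sum_{\tau=t-H}^{t-1}\|u^i_{\tau+1}-u^i_\tau\| .
\]
Each increment occurs in at most $H$ of these windows, and the starting jump $\tau=i-1$ occurs in none. By (iii), these rounds contribute at most $1+H^2LS$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main}, \ref{thm:mean}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\lambda_t^i=1-e^{-\eta\ell_t^i}$. Since $1-e^{-a}\ge a/(1+a)$ for $a\ge0$, and $\kappa_t^i\ge(1-\sigma)(1-\lambda_t^i)$, this number controls both the loss of copy $i$ and the chance of leaving it:
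\begin{equation}\label{eq:both}
\ell_t^i\le(1+1/\eta)\,\lambda_t^i,\qquad 1-\kappa_t^i\le\lambda_t^i+\sigma .
\end{equation}
As $i_t\sim p_t$, its mean is the fraction of weight lost in round $t$. So for $I=[r,s]$,
\begin{equation}\label{eq:telescope}
\sum_{t\in I}\E\lambda_t^{i_t}=\sum_{t\in I}\Big(1-\frac{V_{t+1}}{V_t}\Big)\le\sum_{t\in I}\log\frac{V_t}{V_{t+1}}=\log\frac{V_r}{V_{s+1}} .
\end{equation}
Cut $I$ into maximal runs on which $i_t$ is constant, and apply Lemma~\ref{lem:run} to each. There is one more run than there are switches, so by \eqref{eq:both}, \eqref{eq:telescope} and $\sigma|I|\le1$,
\begin{equation}\label{eq:cost}
\E\sum_{t\in I}c_t(x_t,u_t)
\le K+\sum_{t\in I}\E\big[\ell_t^{i_t}+K(1-\kappa_t^{i_t})\big]
\le 2K+\frac\gamma\eta\log\frac{V_r}{V_{s+1}} .
\end{equation}
The copy started in round $r$ limits how far the total weight can fall. Indeed $v_r^r\ge V_r/T^2$ and $(1-\sigma)^T\ge1/4$, so
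\[
V_{s+1}\ge v_{s+1}^r\ge\frac{V_r}{4T^2}\exp\Big(-\eta\sum_{t\in I}\ell_t^r\Big).
\]
Lemma~\ref{lem:run} applied to $\C_r$ itself, together with (iv), gives $\sum_{t\in I}\ell_t^r\le\opt_I+R+K$. Substituting in \eqref{eq:cost} proves \eqref{eq:main}.

For the last claim, $\opt_I\le\opt$ because costs are nonnegative. The stated tuning gives $K=\tilde O(S)$, $\gamma-1=\tilde O(1/\sqrt{\opt})$ and $\Lambda/\eta=\tilde O(S\sqrt{\opt})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Let averaged MARC play to the end, with states $\bar x_t$, and freeze the data that occurred. Run MARC on this fixed sequence. The copies and the weights depend only on the data, so they are the same in both runs, and $\E u_t=\bar u_t$. Since \eqref{eq:system} is affine, also $\E x_t=\bar x_t$. Jensen's inequality gives $c_t(\bar x_t,\bar u_t)\le\E c_t(x_t,u_t)$ for every $t$. Now apply Theorem~\ref{thm:main} to each interval.
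\end{proof}

\section{Additional Results}\label{sec:additional}

The constants $L$ and $S$ entered only through the estimate $\sum_t|f_t(u^i_{t-H:t})-\ell_t^i|\le H^2LS$ inside Lemma~\ref{lem:run}. Any other bound on this sum serves equally well. This covers the two variants used in the applications of \citet{ghm}, where the shift is measured on controller parameters or replaced by the stability gap. One can also avoid the estimate altogether by scoring each copy with its simulated cost, as in \citet{xu} and \citet{nii}.

\begin{corollary}
Assume only (i) and (iv) of Definition~\ref{def:base}, and let $\opt\ge1$. Run averaged MARC with the losses $\ell_t^i=c_t(x_t^i,u_t^i)$ and with $\eta=\min\{1/H,\sqrt{\Lambda/(H\,\opt)}\}$. Against any adversary,
\[
\aregret_T\le O\Big(R+\sqrt{H\,\opt\,\log T}+H\log T\Big).
\]
\end{corollary}

\begin{proof}
After the first $H$ rounds of a run, $c_t(x_t,u_t)$ and $\ell_t^i$ are within $1/T$ of the same proxy cost. So Lemma~\ref{lem:run} holds with $K=H+2$, and hence so do both theorems. In \eqref{eq:main} we then have $\gamma-1\le4H\eta\le4$.
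\end{proof}

\section{Conclusion}

The guarantee of MARC rests on two facts. Each run has a bounded overhead, and the decay of the total weight pays for both the losses and the switches. Convexity is needed only to pass to the mean action, which is what makes the bound hold on all intervals at once and against adaptive adversaries. We have not revisited the implementation with $O(\log T)$ active copies or the online tuning of $\eta$, which are separate results of \citet{ghm}.

\appendix

\section{The Other Completion of the Sampling Rule}\label{app:cap}

Suppose that line~6 keeps $i_t$ with probability $\kappa_t^{i_t}$ and otherwise draws afresh from $p_{t+1}$. The law of $i_t$ is then no longer exactly $p_t$, but the error is harmless.

\begin{proposition}
Theorem~\ref{thm:main} holds for this rule with $4\Lambda$ in place of $\Lambda$.
\end{proposition}

\begin{proof}
The law of $i_t$ was used only in \eqref{eq:telescope}, so it suffices to prove that bound with an extra $3\Lambda$ on the right. Write $\bar\lambda_t=1-V_{t+1}/V_t$. By \eqref{eq:both}, one step started from $p_t$ puts on $j$ the mass
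\[
\kappa_t^jp_t^j+p_{t+1}^j\sum_ip_t^i(1-\kappa_t^i)
\le(1-\bar\lambda_t)\,p_{t+1}^j+(\bar\lambda_t+\sigma)\,p_{t+1}^j=(1+\sigma)\,p_{t+1}^j .
\]
Hence, given a fresh draw of $i_b$, the law of $i_t$ for $t\ge b$ is entrywise at most $(1+\sigma)^{t-b}p_t\le(1+2\sigma(t-b))\,p_t$.

Let $a=a(t)$ be the first round with $V_a\le T^3V_t$. If $a=1$, then $i_a$ is a fresh draw. Otherwise, given $i_{a-1}=i$, the chance that none of $i_a,\dots,i_t$ is fresh is at most $v_t^i/v_{a-1}^i\le T^2V_t/V_{a-1}<1/T$. Conditioning on the round of the first fresh draw in $[a,t]$ gives
\[
\E\lambda_t^{i_t}\le\bar\lambda_t+\frac1T+2\sigma\,(t-a(t))\,\bar\lambda_t .
\]
Since $V_t$ is nonincreasing,
\[
\sum_{t=1}^T(t-a(t))\,\bar\lambda_t=\sum_{b=1}^T\ \sum_{t>b:\ V_b\le T^3V_t}\bar\lambda_t\le T(1+3\log T).
\]
Here we bounded the last term of each inner sum by $1$ and telescoped the others as in \eqref{eq:telescope}. The total excess over $\sum_{t\in I}\bar\lambda_t$ is thus at most $3+6\log T\le3\Lambda$.
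\end{proof}

\section{Limits of the Sampled Controller}

In the following examples the bound $\tilde O(R+S\sqrt{\opt})$ equals $\tilde O(\sqrt n)$, and $\eta$ is tuned as the theorem prescribes.

\begin{proposition}\label{prop:counter}
Let $n$ be large, $T=2n^3$ and $\eta=\tilde\Theta(n^{-1/2})$. There is a base controller with $R=0$ and $H=L=S=1$ for which MARC, under either completion of the sampling rule, has:
\begin{enumerate}
\item[(a)] $\E[\aregret_T]=\tilde\Omega(n^{3/4})$ against some oblivious adversary with $\opt=n$;
\item[(b)] expected regret $\tilde\Omega(n)$ on $[T]$ against some adaptive adversary with $\opt=n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take the scalar system with $A_t=B_t=w_t=0$ and $\U_t=[0,1]$, with costs that depend only on the action. Both $\C$ and the only policy in $\Pi$ always play $1$. Thus $u_t^i=\mathbf 1\{i\le t\}$ and $\ell_t^i=c_t(u_t^i)$. Put
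\[
m=\Big\lfloor\frac1{10\eta}\Big\rfloor,\qquad b=\Big\lceil\frac{2\log n}{\eta}\Big\rceil,\qquad k=\Big\lfloor\frac{n}{2m+2b}\Big\rfloor .
\]
All three are $\tilde\Theta(\sqrt n)$. A \emph{pause} is $b$ rounds of constant cost $1$. A \emph{cycle} consists of $m$ rounds of cost $1-u/2$, a pause, $m$ rounds of cost $(1+u)/2$, and another pause.

Costs vanish up to round $T/2$, which leaves the weights uniform. Then comes a window of $k$ cycles. In (b), the adversary runs a cycle only if the action just before it was $0$, and otherwise substitutes a pause of the same length as the cycle. After the window, the costs are constants chosen to make $\opt=n$. They add no regret.

\emph{Reduction to two actions.}
In the window, the cumulative losses of any two copies differ by at most $m/2$. By induction over its at most $n$ rounds, all weights stay within a factor $2$ of one another, and sharing changes each by a factor $1+O(1/T)$ per round. All losses there are at least $1/2$, so no ratio $v_{t+1}^i/v_t^i$ exceeds $1$ and both completions agree with the printed rule. The copies that start inside the window carry mass $O(n/T)$.

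So, except with probability $O(n^2/T)=O(1/n)$, MARC's actions can be coupled with the following chain on $\{0,1\}$. The two actions start with equal weights, and the weight of $u$ is multiplied by $e^{-\eta c_t(u)}$ in round $t$. The current action $u$ is kept with probability $e^{-\eta c_t(u)}$, and is otherwise redrawn in proportion to the updated weights.

\emph{Independence.}
During a pause the normalized weights are frozen, and redraws occur with probability $1-e^{-\eta}$ whatever the action. Force an extra redraw at the start of every pause. The modified chain rejoins the original one at the next ordinary redraw, which falls within the pause except with probability $O(n^{-2})$. Pauses incur no regret. The two couplings together fail with probability $O(1/n)$, and so change the expected regret by $O(1)$. We work with the modified chain from now on.

The regret of a cycle is $Z=(X-Y)/2$, where $X$ and $Y$ count the plays of $0$ in its first and second stretch of $m$ rounds. These counts are independent. With $\theta_j=1/(1+e^{\eta j/2})$, the probability of playing $0$ runs through $\theta_0,\dots,\theta_{m-1}$ in the first stretch and $\theta_m,\dots,\theta_1$ in the second. Hence $\E Z\ge0$ and $\E Y\le m/2$. Also, an action survives $m$ steps with probability at least $e^{-\eta m}\ge0.9$.

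\emph{Part (a).}
The $k$ cycle regrets are independent and identically distributed, with $|Z|\le m$. The events $X=0$ and $X=m$ each have probability at least $0.45$, so $\operatorname{Var}Z=\Omega(m^2)$. By the Berry--Esseen theorem, the distribution function of their standardized sum is uniformly within $O(k^{-1/2})$ of the standard normal one. So the regret on the window is $\Omega(m\sqrt k)=\tilde\Omega(n^{3/4})$ with probability bounded away from zero. Since the regret on $\{1\}$ is zero, $\aregret_T\ge0$ always, and (a) follows.

\emph{Part (b).}
Each cycle is run with probability $1/2$. Given that it is run, the preceding action was $0$, so $\E X\ge0.9m$, while still $\E Y\le m/2$. The expected regret is therefore at least $km/10-O(1)=\Omega(n/\log n)$.
\end{proof}

\end{document}
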